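# The exact range of normal tail approximation for the wavelet regression estimator with linear process errors and polynomially ρ-mixing innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tails of the standardized wavelet estimator in a fixed design regression model with short-memory linear process errors. Let $N=\lceil n/2^m\rceil$. The innovations are centered and bounded in $L^r$, $2<r\le\infty$, with $\rho(k)=O(k^{-\lambda})$ for some $\lambda>0$, and the estimator has variance at least of order $1/N$. We prove that the normal approximation has vanishing relative error for $x^2\le 2u\log N$ whenever $u<\min\{2\lambda,r/2-1\}$, and that this constant cannot be increased. For every $u>0$, the worst-case tail at $x^2=2u\log N$ is $N^{-\min\{J_\lambda(u),\,r/2-1\}+o(1)}$, where $J_\lambda(u)=\min_{d=0,1,\dots}(d\lambda+2^{-d}u)$. For bounded innovations we also find the worst-case logarithmic tail when $x^2/\log N\to\infty$ and $x=o(\sqrt N)$. All lower bounds come from strictly stationary innovations, which may depend on $n$.

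**MSC:** 60F10; 60E15; 62G08

**Keywords:** wavelet estimator; ρ-mixing; Berry-Esseen bound; moderate deviation; linear process

## 1 Introduction

A Berry-Esseen bound controls the absolute error of a normal approximation. It gives no relative accuracy for tail probabilities below the error bound, and these are the probabilities needed for small significance levels or for many simultaneous tests. This paper determines how far into the tail the approximation holds under polynomial ρ-mixing, and what replaces it further out.

Absolute errors have been studied repeatedly. Li *et al.* [1] treated the wavelet estimator with φ-mixing innovations. Ding and Li [2] treated ρ-mixing innovations with $\rho(k)=O(k^{-\lambda})$, $\lambda>2$, and stated rates approaching $n^{-1/6}$. Further bounds for ρ-mixing variables are due to Wang and Hu [3] and Lu *et al.* [4].

As in [2], consider the model
$$Y_i=g(t_i)+\varepsilon_i,\qquad \varepsilon_i=\sum_{j\in\mathbb Z}a_je_{i-j}\qquad(1\le i\le n),\tag{1.1}$$
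and the estimator of Antoniadis *et al.* [5],
$$g_n(t)=\sum_{i=1}^nY_i\int_{A_i}E_m(t,s)\,ds .\tag{1.2}$$
Here the intervals $A_i=[s_{i-1},s_i]\ni t_i$ partition $[0,1]$, $E_m(t,s)=2^mE_0(2^mt,2^ms)$, and $E_0(x,y)=\sum_k\phi(x-k)\phi(y-k)$ for a scaling function $\phi$.

**Definition 1.1** The maximal correlation $\rho(\mathcal A,\mathcal B)$ of two σ-fields is the supremum of $|\mathrm{Corr}(F,H)|$ over $F\in L^2(\mathcal A)$ and $H\in L^2(\mathcal B)$. For a sequence $(e_j)$, put
$$\rho(k)=\sup_j\rho\big(\sigma(e_i:i\le j),\sigma(e_i:i\ge j+k)\big).$$
The sequence is ρ-mixing if $\rho(k)\to0$.

The notion goes back to Kolmogorov and Rozanov [6]. Its basic tail estimate comes from the moment inequality of Shao [7], which at $x\asymp\sqrt{\log N}$ standard deviations gives only powers of $\log N$. For independent variables with $r$ moments, the normal zone $x^2\le(r-2)\log N$ is classical; see Rubin and Sethuraman [8] and Michel [9]. Ghosh and Babu [10] obtained moderate deviations under φ-mixing, and Jirak [11] has recent Cramér-type results for other weakly dependent sequences. For strong mixing there are the Fuk-Nagaev inequality of Rio [12] and, at geometric rates, the Bernstein inequality of Merlevède *et al.* [13]. We know of no earlier determination of the normal zone under polynomial ρ-mixing, or of the rate function beyond it.

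Our results rest on the square root in the inequality
$$|P(\Gamma\cap\Gamma')-P(\Gamma)P(\Gamma')|\le\rho(\mathcal A,\mathcal B)\sqrt{P(\Gamma)P(\Gamma')},\qquad\Gamma\in\mathcal A,\ \Gamma'\in\mathcal B.\tag{1.3}$$
Distant events behave independently until the product of their probabilities falls to $\rho^2$. Beyond that point, dependence can halve the exponent of a probability at the price of one factor $\rho$. Repeated halving produces $J_\lambda$, and we construct processes that realize it.

## 2 Assumptions and main results

Fix $t\in[0,1]$ and put $N=\lceil n/2^m\rceil$. We assume the following throughout.

- **(A1)** $\sum_j|a_j|<\infty$ and $a:=\sum_ja_j\ne0$.
- **(A2)** $\phi$ is continuous, $|\phi(x)|\le C(1+|x|)^{-2}$, and $\sum_k\phi(x-k)=1$.
- **(A3)** $\max_i|s_i-s_{i-1}-n^{-1}|=o(n^{-1})$, $m=m(n)\ge0$, and $N\to\infty$.

Write $\sigma_n^2=\mathrm{Var}\,g_n(t)$ and $S_n=\sigma_n^{-1}\{g_n(t)-Eg_n(t)\}$. Given $\lambda>0$, $2<r\le\infty$ and $M$, let $\mathcal P_n$ be the class of laws of $(e_j)$ satisfying

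- **(A4)** $Ee_j=0$, $\|e_j\|_r\le M$, $\rho(k)\le Mk^{-\lambda}$ for $k\ge1$, and $\sigma_n^2\ge1/(MN)$.

We fix $M\ge M_0$, where $M_0$ depends only on $\phi$ and $(a_j)$. This ensures that $\mathcal P_n$ contains our examples for large $n$.

**Remark 2.1** The variance bound follows from the spectral condition of [2]. We need neither stationarity, nor identical distributions, nor $\lambda>2$, nor any rate for $\sum_{|j|>n}|a_j|$. The class $\mathcal P_n$ is invariant under a change of sign, so all results also hold for lower tails.

Put $\bar\Phi=1-\Phi$ and
$$\Pi_n(x)=\sup_{P\in\mathcal P_n}P(S_n>x),\qquad J_\lambda(u)=\min_{d=0,1,\dots}\{d\lambda+2^{-d}u\},\qquad u_*=\min\{2\lambda,\ r/2-1\}.$$
The function $J_\lambda$ is concave, strictly increasing and 1-Lipschitz, and
$$J_\lambda(u)=u\quad(0\le u\le2\lambda),\qquad J_\lambda(u)=\lambda+J_\lambda(u/2)\quad(u\ge2\lambda).\tag{2.1}$$

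**Theorem 2.1** *For every $0<u<u_*$ there is $\kappa>0$ such that*
$$\sup_{P\in\mathcal P_n}\ \sup_{0\le x\le\sqrt{2u\log N}}\left|\frac{P(S_n>x)}{\bar\Phi(x)}-1\right|=O(N^{-\kappa}).$$

**Theorem 2.2** *For every $u>0$,*
$$\lim_{n\to\infty}\frac{\log\Pi_n(\sqrt{2u\log N})}{\log N}=-\min\{J_\lambda(u),\ r/2-1\}.$$

**Theorem 2.3** *Let $r=\infty$. If $z=x^2/\log N\to\infty$ and $x=o(\sqrt N)$, then*
$$-\log\Pi_n(x)\sim c_\lambda\min\Big\{\log z\cdot\log\frac{N^2}{z},\ \log^2(x\sqrt N)\Big\},\qquad c_\lambda=\frac{\lambda}{2\log2}.$$

The two expressions cross at $x=N^{1/10+o(1)}$. Below this point the extremal deviation is spread over the whole smoothing window. Above it, the deviation is carried by one short stretch. Theorems 2.2 and 2.3 remain true if $\mathcal P_n$ is restricted to strictly stationary laws.

**Corollary 2.1** *If $u>u_*$ and $x=\sqrt{2u\log N}$, then $\Pi_n(x)/\bar\Phi(x)\to\infty$. Moreover, for $0<\alpha<r/2-1$,*
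$$\inf\{x:\Pi_n(x)\le N^{-\alpha}\}\sim\Big(2\log N\cdot\max_{d=0,1,\dots}2^d(\alpha-d\lambda)\Big)^{1/2}.$$

Thus, in this range of $\alpha$, the normal critical value at level $N^{-\alpha}$ is correct to first order exactly when $\alpha\le2\lambda$.

**Corollary 2.2** *Let $r=\infty$. There are $c,C>0$ such that, for all large $n$ and all $x>0$,*
$$\Pi_n(x)\le C\,(1+x^2/\log N)^{-c\log N}.$$

This is the shape of a Student tail whose number of degrees of freedom is of order $\log N$.

**Remark 2.2** An absolute error bound of order $N^{-1/2}$ would give Theorem 2.1 only for $u<1/2$. We do not decide the relative error at $u=u_*$ itself. The proofs use only the properties of the weights in Lemma 3.1, so the results also hold for the ordinary sums $e_1+\dots+e_N$ with variance at least $N/M$.

## 3 Some lemmas

Estimates are for large $n$ and uniform over $\mathcal P_n$. Let $w_i=N\int_{A_i}E_m(t,s)\,ds$ for $1\le i\le n$, and $w_i=0$ otherwise. Then
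$$T_n:=N\{g_n(t)-Eg_n(t)\}=\sum_{l\in\mathbb Z}b_le_l,\qquad b_l=\sum_ja_jw_{l+j}.$$
Thus $S_n=T_n/v_n$, where $v_n^2=\mathrm{Var}\,T_n\ge N/M$.

**Lemma 3.1** *The following hold.*

1. *$\sup_l|b_l|\le C$ and $\sum_l|b_l|\le CN$.*
2. *For some $c_0>0$, on an interval $I_*$ of at least $c_0N$ integers, $b_l$ has constant sign and $|b_l|\ge c_0$.*
3. *For every $\varepsilon>0$ there is an interval $V$ of length $L\asymp N$ with $\sum_{l\notin V}b_l^2\le\varepsilon N$.*
4. *For every $\varepsilon>0$ there is $\delta>0$ with $\sum_l(b_{l+h}-b_l)^2\le\varepsilon N$ for all $|h|\le\delta N$.*

*Proof* By (A2), $E_0$ is uniformly continuous, $|E_0(x,y)|\le C(1+|x-y|)^{-2}$, and $\inf_xE_0(x,x)>0$. Put $x=2^mt$ and $y_i=2^ms_i$, and let $t\in A_{i_0}$. Since $y_i-y_{i-1}=(1+o(1))/N$, uniformly for $1\le i\le n$ we have
$$w_i=E_0(x,y_i)+o(1),\qquad|w_i|\le C(1+|i-i_0|/N)^{-2}.$$
This gives (1), (3) and (4) for $w$. In (4), the two ends of $[1,n]$ contribute $O(|h|)$.

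Properties (1) and (4) pass to $b$ by Young's inequality. Property (3) passes because $\|b-aw\|_2\le\sum_j|a_j|\,\|w_{\cdot+j}-w\|_2=o(\sqrt N)$. Finally, $w_i$ is within $\varepsilon$ of $E_0(x,x)$ on an interval of length at least $c(\varepsilon)N$. On its middle third, $|b_l-aE_0(x,x)|\le\varepsilon\sum|a_j|+o(1)$. This proves (2). □

Changing signs if necessary, we assume $b_l\ge c_0$ on $I_*$.

Call $X_1,\dots,X_N$ *admissible* if $EX_i=0$, $\|X_i\|_r\le D$ and $\rho(k)\le Dk^{-\lambda}$, for a fixed constant $D$. By Lemma 3.1(1), we can cut $\mathbb Z$ into at most $N$ consecutive nonempty intervals, on each of which $\sum|b_l|\le C$. Sum $b_le_l$ over these intervals and append zeros. This writes $T_n$ as the sum of an admissible sequence.

For an admissible sequence, put $T(I)=\sum_{i\in I}X_i$ and $T=T([1,N])$. Lemma A.1 gives $\mathrm{Var}\,T(I)\le C|I|$, and in particular $v_n^2\asymp N$. Call the sequence *η-bounded* if also $|X_i|\le2N^{1/2-\eta}$. In that case Lemma A.1 with a large exponent gives, for every $\alpha$ and every interval $I$,
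$$P\big(|T(I)|>N^{1/2-\eta/2}\big)=O(N^{-\alpha})\qquad\text{if }|I|\le N^{1-2\eta}.\tag{3.1}$$

**Lemma 3.2** *There is $\beta=\beta(\lambda,r)>0$ with the following property. For an admissible sequence and an interval $I$ with $|I|\ge\sqrt N$, there is a standard normal variable $W$, a function of $T(I)$ and an independent uniform variable, such that*
$$\big|T(I)-\|T(I)\|_2W\big|\le N^{-\beta}\sqrt{|I|}\qquad\text{on }\{W^2\le2\beta\log N\}.$$
*In particular, $P\big(|T(I)|>C\sqrt{|I|\log N}\big)\le N^{-\beta}$.*

*Proof* We use Bernstein's blocks. Let $p=|I|$, $U=T(I)/\sqrt p$, $s=\|U\|_2$ and $\vartheta=\min(\lambda,1)/8$. Cut $I$ into $k=\lfloor p^\vartheta\rfloor$ nearly equal blocks, separated by gaps of length $\lfloor p^{1-2\vartheta}\rfloor$.

By Lemma A.1, the gaps contribute $O(p^{-\vartheta/2})$ to $U$ in $L^2$. The contributions $U_j$ of the blocks satisfy $\sum E|U_j|^{r'}\le Ck^{1-r'/2}$, where $r'=\min(r,3)$. Replacing the $U_j$ by independent copies changes the characteristic function and the variance of their sum by $O(kp^{-\lambda(1-2\vartheta)})=O(p^{-\lambda/2})$. Lindeberg's replacement argument therefore gives, for some $\kappa>0$,
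$$|Ee^{iyU}-e^{-s^2y^2/2}|\le Cp^{-\kappa}(1+|y|)^3 .$$

Let $Z$ be an independent standard normal variable and $\varepsilon=p^{-\kappa/10}$. By Fourier inversion, the densities of $U+\varepsilon Z$ and $N(0,s^2+\varepsilon^2)$ differ by at most $Cp^{-\kappa}\varepsilon^{-4}$. Integrate over $[-1/\varepsilon,1/\varepsilon]$ and use Chebyshev's inequality outside. The distribution functions then differ by $O(\varepsilon^2)$. So the Lévy distance between $U$ and $sZ$ is $O(\sqrt\varepsilon)$, which is at most $N^{-4\beta}$ for a suitable $\beta$.

Define $W$ by the randomized quantile transform, so that $U=F_U^{-1}(\Phi(W))$. If $y^2\le2\beta\log N$, then $\Phi$ increases by more than $N^{-4\beta}$ on each of $[y-N^{-2\beta},y]$ and $[y,y+N^{-2\beta}]$. Hence $|U-sW|\le sN^{-2\beta}+N^{-4\beta}\le N^{-\beta}$ on the stated event. □

The next lemma adapts the stopping argument of Hoffmann-Jørgensen [14]. The random splitting point is handled by a dyadic decomposition of the kind used by Christ and Kiselev [15].

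**Lemma 3.3** *Cut an admissible sequence into consecutive intervals of length $\ell$. Attach to each interval an event determined by its variables, and let $\nu$ count the events that occur. For integers $k,h\ge1$,*
$$P(\nu\ge2k+h)\le\{P(\nu\ge k)+C(h\ell)^{-\lambda}\}\,P(\nu\ge k).$$

*Proof* On $\{\nu\ge k\}$, let $\zeta$ and $\zeta'$ be the indices of the $k$th occurring event from the left and from the right. If $\nu\ge2k+h$, then $\zeta'-\zeta>h$.

For a pair $(i,i')$ with $i'-i>h$, take the largest $j$ with $\lfloor i'/2^j\rfloor-\lfloor i/2^j\rfloor\ge2$. This difference is 2 or 3, so $4\cdot2^j>h$. The pairs are thereby covered by disjoint squares $I\times I'$, where $I$ and $I'$ are dyadic intervals of length $2^j>h/4$ with at least $2^j$ indices between them. At each level, an interval occurs at most twice on either side.

The event $\{\zeta\in I\}$ depends on the events up to the end of $I$, and $\{\zeta'\in I'\}$ on those from the start of $I'$. Apply (1.3) to every square. The product terms sum to at most $P(\nu\ge k)^2$. By the Cauchy-Schwarz inequality, the other terms at level $j$ sum to at most $2\rho(2^j\ell)P(\nu\ge k)$. Summing over $j$ completes the proof. □

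In dyadic arguments we append zeros to make $N$ a power of two. Given $\tau>0$, call a dyadic interval *bad* if $|T(I)|>\tau\sqrt{|I|}$. Let $\nu_\ell$ count the bad intervals of length $\ell$. Start with the intervals of length $\ell_1$, and keep bisecting bad intervals, stopping at length $\ell_0$. This gives
$$|T|\le\frac{N\tau}{\sqrt{\ell_1}}+2\tau\sum_{\ell_0<\ell\le\ell_1}\sqrt\ell\,\nu_\ell+\nu_{\ell_0}\max_{|I|=\ell_0}|T(I)|,\tag{3.2}$$
where $\ell$ runs over powers of two.

**Lemma 3.4** *For all $\eta,\alpha>0$ there is $B$ such that admissible η-bounded sequences satisfy $P(|T|>B\sqrt{N\log N})\le N^{-\alpha}$.*

*Proof* Decrease $\eta$ so that $2\eta\le\min(\beta/2,1/4)$. In (3.2) take $\ell_1=N$, $\ell_0\in(N^{1-2\eta}/2,N^{1-2\eta}]$ and $\tau=C\sqrt{\log N}$. Lemma 3.2 gives $P(\nu_\ell\ge1)\le2N^{-\beta/2}$ for $\ell\ge\ell_0$.

Each application of Lemma 3.3 with $h=1$ gains a fixed negative power of $N$. Hence $P(\nu_\ell\ge k)\le N^{-\alpha-1}$ for some fixed $k$. By (3.1), the maximum in (3.2) exceeds $\sqrt N$ with probability $O(N^{-\alpha-1})$. Outside these events, $|T|\le C'k\sqrt{N\log N}$. □

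Call $\mathcal G_1,\dots,\mathcal G_K$ *ϱ-separated* if $\rho(\bigvee_{i\le j}\mathcal G_i,\bigvee_{i>j}\mathcal G_i)\le\varrho$ for every $j$. Put $\chi_0=0$ and $\chi_d=2\chi_{d-1}+2$.

**Lemma 3.5** *Let $\Gamma_j\in\mathcal G_j$, where the $\mathcal G_j$ are ϱ-separated and $\varrho=e^{-\Lambda}<1$.*

1. *If $p=\prod_jP(\Gamma_j)\ge\varrho^2$, then $|P(\bigcap_j\Gamma_j)-p|\le K^2\varrho\sqrt p$.*
2. *Suppose $P(\Gamma_j)\le e^{-y_j}$, $0\le y_j\le\tau$ and $\sum_jy_j\ge y$, where $0\le y\le2^{d+1}\Lambda$. Then*
$$P\Big(\bigcap_j\Gamma_j\Big)\le C_{K,d}\exp\{-J_\Lambda(y)+\chi_d\tau\}.$$

*Proof* In (2), decrease the $y_j$ so that their sum is $y$. If $y\le2\Lambda$, then (1.3), the inequality $j^2+j\le(j+1)^2$ and induction on $j$ give
$$P(\Gamma_1\cap\dots\cap\Gamma_j)\le j^2e^{-(y_1+\dots+y_j)}.$$
This proves (2) for $d=0$.

For (1), let $p_j=\prod_{i\le j}P(\Gamma_i)$. The same induction bounds the $j$th intersection by $j^2p_j$. Its deviation $\Delta_j$ from $p_j$ thus satisfies $\Delta_{j+1}\le\Delta_jP(\Gamma_{j+1})+j\varrho\sqrt{p_{j+1}}$. Hence $\Delta_j\le j^2\varrho\sqrt{p_j}$.

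Now let $d\ge1$ and $y>2\Lambda$. Discard the event at which the partial sums of the $y_j$ reach $y/2$. The sums on either side are at least $y/2-\tau$. By induction on $d$, the intersection on each side has probability at most
$$q=C\exp\{-J_\Lambda(y/2)+(\chi_{d-1}+1)\tau\}.$$
By (1.3), the whole intersection has probability at most $q^2+\varrho q$. Since $J_\Lambda(y/2)\ge\Lambda$, the claim follows from (2.1). □

For a vector $W\in\mathbb R^K$ and $\delta>0$, define
$$\mathcal E=\sum_j\min\Big\{\frac{W_j^2}{2\log N},\delta\Big\},\qquad\mathcal E^\circ=\sum_j\frac{W_j^2}{2\log N}\,1\{W_j^2\le2\delta\log N\}.$$

**Lemma 3.6** *If $W_1,\dots,W_K$ are each standard normal and are $N^{-\mu}$-separated, then for $0\le u\le2^{d+1}\mu$,*
$$P(\mathcal E\ge u)\le C(\log N)^KN^{-J_\mu(u)+\chi_d\delta}.$$

*Proof* The integers $y_j=\lfloor\min\{W_j^2/2,\delta\log N\}\rfloor$ have $O((\log N)^K)$ possible joint values. On the event in question, their sum is at least $u\log N-K$. For each such joint value, apply Lemma 3.5(2) with $\Lambda=\mu\log N$ to the events $\{W_j^2\ge2y_j\}$, whose probabilities are at most $e^{-y_j}$. □

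**Lemma 3.7** *Let $r<\infty$, and fix $0<\alpha<r/2-1$, $0<\mu<\lambda$, $0<\delta\le\beta$ and $\varepsilon>0$. For every sufficiently large fixed $K$ there are:*

- *$N^{-\mu}$-separated standard normal variables $W_1,\dots,W_K$;*
- *a number $\gamma>0$ and a vector $s\in\mathbb R^K$ with $|s|^2=1+O(N^{-\gamma})$ and $\max_js_j^2\le C_1/K$, where $C_1$ does not depend on $K$;*
- *an event $\Omega$ with $P(\Omega)=O(N^{-\alpha})$,*

*such that, outside $\Omega$,*
$$|S_n-s\cdot W|\le N^{-\gamma}\qquad\text{if }\max_jW_j^2\le2\delta\log N,\tag{3.3}$$
$$S_n\le(\sqrt{\mathcal E^\circ}+\varepsilon)\sqrt{2\log N}\qquad\text{in all cases.}\tag{3.4}$$

*Proof* Choose $\eta\in(0,1/4)$ with $1-r(1/2-\eta)<-\alpha$ and $\lambda(1-2\eta)>\mu$. Truncate the admissible summands of $T_n$ at $N^{1/2-\eta}$ and recenter them. The new sequence is admissible and η-bounded; let $T(I)$ denote its sums. Some summand is truncated with probability $O(N^{-\alpha})$, and the recentering changes $S_n$ by $O(N^{-\alpha})$. By Lemma A.1, the total change of $S_n$ in $L^2$ is bounded by a negative power of $N$.

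Cut $[1,N]$ into $K$ nearly equal blocks $I_j$, separated by gaps of length $\lfloor N^{1-2\eta}\rfloor$. Apply Lemma 3.2 to each block, with independent randomizations, and put $s_j=\|T(I_j)\|_2/v_n$. The resulting $W_j$ are $N^{-\mu}$-separated. The gaps have $L^2$ norm $O(N^{1/2-\eta})$, and different blocks have correlation at most $N^{-\mu}$. This proves the assertions about $s$.

Let $\nu$ count the indices with $W_j^2>2\delta\log N$. Then $P(\nu\ge1)\le KN^{-\delta}$. Splitting at one of $K$ places and using (1.3) gives
$$P(\nu\ge2k)\le K\{P(\nu\ge k)+N^{-\mu}\}P(\nu\ge k).$$
Thus $P(\nu\ge k)=O(N^{-\alpha})$ for some $k$ that does not depend on $K$.

Let $\Omega$ be the union of the following events:

- some summand is truncated;
- some gap sum exceeds $N^{1/2-\eta/2}$ in absolute value;
- $\nu\ge k$;
- $|T(I_j)|>B\sqrt{|I_j|\log N}$ for some $j$.

By (3.1) and Lemma 3.4, $P(\Omega)=O(N^{-\alpha})$ for a constant $B$ that does not depend on $K$. Lemma 3.2 gives (3.3).

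Outside $\Omega$, the blocks counted by $\nu$ contribute at most $CkB\sqrt{(\log N)/K}$ to $S_n$. By the Cauchy-Schwarz inequality, everything else contributes at most $\sqrt{2\mathcal E^\circ\log N}+o(1)$. For large $K$, this gives (3.4). □

The last two lemmas construct the extremal innovations.

**Lemma 3.8** *Let $u>2\lambda$, $u'>u$ and $\lambda<\mu<u/2$. For large $n$ there is a strictly stationary sequence of symmetric signs in $\mathcal P_n$, with $\rho(k)\le k^{-\lambda}$, such that*
$$P(S_n>\sqrt{2u\log N})\ge cN^{-J_\mu(u')}.$$

*Proof* Choose $\varepsilon>0$ with $(\sqrt{2u'}-\varepsilon)\sqrt{1-\varepsilon}>\sqrt{2u}$. By Lemma 3.1, after translating indices, there is $V=\{0,\dots,L-1\}$ with $L\asymp N$ and $v:=\sum_Vb_i^2\ge(1-\varepsilon)\sum b_i^2$. Fix an integer $K>2u'/(\mu-\lambda)$. Cut $V$ into consecutive blocks $V_1,\dots,V_K$ with $\sum_{V_j}b_i^2=v/K+O(1)$.

*Step 1: a law on words.* Let $R$ be the uniform law on $\{-1,1\}^V$, and put
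$$\Gamma_j=\Big\{\xi:\sum_{i\in V_j}b_i\xi_i\ge K^{-1}\sqrt{2u'v\log N}\Big\}.$$
By Lemma A.2, $R(\Gamma_j)=N^{-u'/K+o(1)}$. For an interval $I\subset\{1,\dots,K\}$, let $R_I^\pm$ be $R$ conditioned on $\pm\xi\in\bigcap_{j\in I}\Gamma_j$, and put $u_I=u'|I|/K$. Call $I$ *long* if $u_I>2\mu$. Define
$$Q=(1-\pi)R+\sum_{I\text{ long}}N^{-J_\mu(u_I)}\frac{R_I^++R_I^-}2,\qquad\pi=\sum_{I\text{ long}}N^{-J_\mu(u_I)}\le K^2N^{-2\mu}.$$
For every interval $I$, including the empty one,
$$R_I^\pm\le N^{J_\mu(u_I)+o(1)}Q.\tag{3.5}$$
For long $I$ this holds by definition. For the others it follows from $Q\ge R/2$ and $J_\mu(u_I)=u_I$.

Cut $V$ at any point, and let $V_{j_0}$ contain the last coordinate on the left. Let $F$ and $H$ be functions of the two sides, centered and of variance one under $Q$. Write $I'=I\cap[1,j_0)$ and $I''=I\cap(j_0,K]$. The blocks are independent under $R_I^\pm$, so (3.5) gives
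$$R_I^\pm F^2\le N^{u'/K+o(1)}R_{I'}^\pm F^2\le N^{u'/K+J_\mu(u_{I'})+o(1)}.$$
The same holds for $H$ with $I''$. For long $I$, concavity and (2.1) give $J_\mu(u_{I'})+J_\mu(u_{I''})\le2J_\mu(u_I)-2\mu$. Hence
$$N^{-J_\mu(u_I)}R_I^\pm|FH|\le N^{-\mu+u'/K+o(1)}.$$
Also $|RF|,|RH|\le\sqrt\pi/(1-\pi)$, because $QF=QH=0$. Since $R(FH)=RF\cdot RH$, the maximal correlation across any cut under $Q$ is at most $N^{-(\lambda+\mu)/2+o(1)}$.

*Step 2: a stationary sequence.* Let $(\omega_h)_{h\in\mathbb Z}$ be independent Bernoulli variables with mean $1/L$. Call $h$ a *start* if $\omega_h=1$ and $\omega_{h'}=0$ for $0<|h'-h|<L$. Given $\omega$, fill the disjoint sets $V+h$, for all starts $h$, with independent words of law $Q$. Fill the remaining sites with independent fair signs. The resulting sequence $(e_j)$ is strictly stationary and symmetric, and $\rho(3L)=0$.

Let $F$ and $H$ be centered unit-variance functions of $(e_j)_{j\le0}$ and $(e_j)_{j\ge1}$. Given $\omega$, at most one word crosses the cut. So Step 1 bounds $|E\,\mathrm{Cov}(F,H\mid\omega)|$ by $N^{-(\lambda+\mu)/2+o(1)}$.

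The variables $E(F\mid\omega)$ and $E(H\mid\omega)$ are independent given $\omega^\circ=(\omega_h)_{|h|<2L}$. Their covariance is therefore that of $E(F\mid\omega^\circ)$ and $E(H\mid\omega^\circ)$. There are at most six starts with $|h|<3L$. Replacing their words by fair signs gives a conditional law $P'_\omega$ that does not depend on $\omega^\circ$. The true conditional law has the form
$$(1-\pi')P'_\omega+\pi'P''_\omega,\qquad\pi'=1-(1-\pi)^6,$$
where $P''_\omega$ is a probability measure. Thus $E(F\mid\omega^\circ)$ is a constant plus $\pi'E(P''_\omega F\mid\omega^\circ)$. Since $\pi'E(P''_\omega F^2)\le1$, its variance is at most $\pi'$. The same holds for $H$. Consequently
$$\rho(1)\le N^{-(\lambda+\mu)/2+o(1)}+6\pi\le(3L)^{-\lambda},$$
and so $\rho(k)\le k^{-\lambda}$ for all $k$.

Hoeffding's inequality and $R(\bigcap\Gamma_j)\ge N^{-u'-1}$ give $R_I^\pm(y\cdot\xi)^2\le C|y|^2\log N$ for all $y\in\mathbb R^V$. Hence $v_n^2=(1+o(1))\sum b_i^2$, and the law belongs to $\mathcal P_n$.

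*Step 3: the tail.* By Lemma 3.1(4) and Hoeffding's inequality, there is $\delta>0$ such that, for $|h|\le\delta N$,
$$R\Big(\Big|\sum_{i\in V}(b_{i+h}-b_i)\xi_i\Big|>\varepsilon\sqrt{v\log N}\Big)\le N^{-u'-2}.$$
With probability bounded away from zero, there is a start with $|h|\le\delta N$. Its word is drawn from $R^+_{[1,K]}$ with probability $N^{-J_\mu(u')}/2$. In that case, with conditional probability $1-o(1)$, it contributes at least $(\sqrt{2u'}-\varepsilon)\sqrt{v\log N}$ to $T_n$. Given $\omega$, the rest of $T_n$ is independent of this word and symmetric. The choice of $\varepsilon$ finishes the proof. □

**Lemma 3.9** *Let $c>c_\lambda$. There are $\delta,\ell_*,C_2>0$ with the following property. For an integer $\ell\ge\ell_*$, put*
$$\theta=\sqrt{(\log\ell)/\ell},\qquad G(y)=\log\ell+c\{\log^2(y+\delta\ell)-\log^2(\delta\ell)\}.$$
*There are strictly stationary innovations in $\mathcal P_n$ with $|e_j|\le2$ such that, for all large $x$,*
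$$P(S_n>x)\ge\tfrac12k^{-2}e^{-G(k)}$$
*whenever the integer $k$ satisfies $\ell\le k\le c_0N$ and $\theta k\ge C_2x\sqrt N$.*

*Proof* Choose $\delta>0$ and $\mu>\lambda$ with $2c\log\frac{2+2\delta}{1+2\delta}>\mu$. For large $\ell$, the function $G$ is increasing and concave on $[0,\infty)$, and
$$G(k)-G(k/2)\ge\mu\log k\qquad(k\ge\ell).\tag{3.6}$$
Put $q_k=k^{-2}e^{-G(k)}$ for $k\ge\ell$, and $q_k=0$ otherwise. Then $\sum_{k\ge d}kq_k\le C(d\vee\ell)^{-\mu}$, which we may assume is at most $1/100$.

Select every integer interval of length $k$ independently with probability $q_k$, and let $\mathcal C$ be the union of the selected intervals. Given $\mathcal C$, let $\xi_i$ be independent signs with means $\theta1\{i\in\mathcal C\}$. Set $e_i=\xi_i-E\xi_i$. Conditioning on $\mathcal C$ gives $v_n^2\ge(1-\theta^2)\sum b_i^2$.

*Step 1: mixing.* Let $F$ and $H$ be centered unit-variance functions of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge d}$. Put $f(\mathcal C)=E(F\mid\mathcal C)$ and $h(\mathcal C)=E(H\mid\mathcal C)$, so that $EFH=Efh$.

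Let $\mathcal D$ be the event that some selected interval contains both $0$ and $d$. Given $\mathcal D^c$, the variables $f$ and $h$ are independent, so $|E(fh;\mathcal D^c)|\le P(\mathcal D)/P(\mathcal D^c)$. A union bound over the intervals $[1-i,d+j-1]$ gives
$$|EFH|\le C(d\vee\ell)^{-\mu}+\sum_{i,j\ge1}q_{i+j+d-1}f_ih_j,\tag{3.7}$$
where $f_i=\|f(\mathcal C\cup[1-i,0])\|_2$ and $h_j=\|h(\mathcal C\cup[d,d+j-1])\|_2$.

Adding $[1-i,0]$ to $\mathcal C$ multiplies the conditional law of $\xi$ by $\prod(1+\theta\xi_l)$, the product being over the newly covered sites. By the Cauchy-Schwarz inequality,
$$f_i^2\le(1+\theta^2)^i\le\ell\qquad(i\le\ell).\tag{3.8}$$

For larger $i$, let $\zeta$ be the largest $i$ such that a selected interval contains $[1-i,0]$, with $\zeta=0$ if there is none. Then $\mathcal C\cap(-\infty,0]=[1-\zeta,0]\cup\mathcal C'$. Here $\mathcal C'$ is the union of the selected intervals inside $(-\infty,-1]$, and it is independent of $\zeta$. Put $\psi_i=Ef([1-i,0]\cup\mathcal C')^2$. Then $E\psi_\zeta\le1$ and $f_i^2=E\psi_{\zeta\vee i}\le\psi_i+1$. Hence
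$$\sum_iP(\zeta=i)f_i^2\le2.\tag{3.9}$$
Considering the event that exactly one selected interval contains $0$, we get, for $i\ge\ell$,
$$P(\zeta=i)\ge\frac12\sum_{k\ge i}q_k\ge\frac{e^{-G(i)}}{Ci\log i}.$$
The last step holds because $G$ increases by $O(1)$ on $[i,i+i/\log i]$.

Put $p_i=e^{-G(i)}/\{(i\vee\ell)\log(i\vee\ell)\}$. By (3.8) and (3.9), $\sum p_if_i^2\le C$, and likewise $\sum p_jh_j^2\le C$. If $k=i+j+d-1\ge\ell$, concavity gives $G(i)+G(j)\le2G(k/2)$. Then (3.6) yields
$$q_k^2/(p_ip_j)\le k^{-2-2\mu}\log^2k.$$
At most $k$ pairs $(i,j)$ correspond to each $k$. Applying the Cauchy-Schwarz inequality in (3.7), we obtain
$$\rho(d)\le C(d\vee\ell)^{-\mu}\log(d\vee\ell)\le d^{-\lambda}$$
for $\ell\ge\ell_*$. The law therefore belongs to $\mathcal P_n$, and $v_n\le C\sqrt N$ uniformly in $\ell$.

*Step 2: the tail.* Fix an interval $I\subset I_*$ of length $k$. The law of $\xi$ given that $I$ is selected can be obtained from the unconditional law as follows: on $I\setminus\mathcal C$, change each $-1$ to $+1$ independently with probability $\theta$.

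With probability at least $0.98$, we have $|I\setminus\mathcal C|\ge k/2$. Since $\theta k$ is large, at least $\theta k/8$ signs then change with probability at least $0.9$. This increases $T_n$ by at least $c_0\theta k/4$, which exceeds $2xv_n$ if $C_2$ is large. Before the change, $T_n\ge-xv_n$ with probability at least $1-x^{-2}$. Thus $P(S_n>x\mid I\text{ selected})\ge1/2$. □

## 4 Proofs of the main results

When $r=\infty$, Theorem 2.1 and the upper bound in Theorem 2.2 follow from the case of large finite $r$.

*Proof of Theorem 2.1* Choose $\mu<\lambda$, $\delta\le\beta$ and $\alpha$ with
$$u+2\delta<\alpha<\min\{2\mu,r/2-1\}.$$
Choose $\varepsilon>0$ with $(\sqrt y-\varepsilon)_+^2\ge y-\delta/2$ for $0\le y\le u$. Apply Lemma 3.7 with $K$ large. Put $u_x=x^2/(2\log N)\le u$, so that $\bar\Phi(x)\ge cN^{-u_x}/\sqrt{\log N}$. Define
$$\mathcal Q=\{y\in\mathbb R^K:\max_jy_j^2\le2\delta\log N,\ |y|^2\le2(u+\delta)\log N\}.$$

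Suppose that $S_n>x$ and $W\notin\mathcal Q$, outside $\Omega$. If some $W_j^2$ exceeds $2\delta\log N$, then (3.4) gives $\mathcal E\ge\mathcal E^\circ+\delta\ge u_x+\delta/2$. Otherwise $\mathcal E>u+\delta$. Lemma 3.6 with $d=0$ therefore gives
$$P(S_n>x,\ W\notin\mathcal Q)\le CN^{-\delta/4}\bar\Phi(x).\tag{4.1}$$

Partition $\mathbb R^K$ into cubes of side $h=N^{-\kappa'}$, where $\kappa'=\min\{\gamma,\delta/(2K+4)\}$. Let $Z$ be a standard normal vector. A cube meeting $\mathcal Q$ has $Z$-probability at least
$$ch^KN^{-u-\delta}\ge N^{-2\mu}h^{-2}.$$
By Lemma 3.5(1), its $W$-probability equals its $Z$-probability times $1+O(h)$.

Let $\mathcal Q'=\{y:\max y_j^2\le\delta\log N,\ |y|^2\le(2u+\delta)\log N\}$. Every cube meeting $\mathcal Q'$ lies in $\mathcal Q$. Summing over cubes and using (3.3), we obtain
$$P(S_n>x,W\in\mathcal Q)\le(1+Ch)P(s\cdot Z>x-Ch)+CN^{-\alpha},\tag{4.2}$$
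$$P(S_n>x,W\in\mathcal Q)\ge(1-Ch)P(s\cdot Z>x+Ch,\ Z\in\mathcal Q')-CN^{-\alpha}.\tag{4.3}$$

It remains to remove the restriction $Z\in\mathcal Q'$. The event $|Z|^2>(2u+\delta)\log N$ has probability $N^{-u-\delta/2+o(1)}$. Outside it, the projection of $Z$ on $s$ has all coordinates at most $\frac12\sqrt{\delta\log N}$ in absolute value, provided $K$ was chosen large enough; here we use $\max s_j^2\le C_1/K$. The orthogonal component is independent of $s\cdot Z$. It has a coordinate larger than $\frac12\sqrt{\delta\log N}$ in absolute value with probability at most $KN^{-\delta/8}$.

So removing the restriction costs $O(N^{-\delta/8})\bar\Phi(x)$. Finally,
$$P(s\cdot Z>x\pm Ch)=\bar\Phi(x)\{1+O(h\log N)\},$$
and $N^{-\alpha}=O(N^{-\delta})\bar\Phi(x)$. Combining these facts with (4.1)–(4.3) proves the theorem. □

*Proof of Theorem 2.2* Let $x=\sqrt{2u\log N}$. Fix $\mu<\lambda$, and fix $d$ with $u\le2^{d+1}\mu$. By (3.4), $\mathcal E\ge\mathcal E^\circ$ and Lemma 3.6,
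$$\Pi_n(x)\le CN^{-\alpha}+N^{-J_\mu((\sqrt u-\varepsilon)_+^2)+\chi_d\delta+o(1)}.$$
Let $\varepsilon,\delta\downarrow0$, and then $\mu\uparrow\lambda$ and $\alpha\uparrow r/2-1$. This proves the upper bound.

For $u\le2\lambda$, independent fair signs give $\Pi_n(x)\ge N^{-u+o(1)}$ by Lemma A.2. For $u>2\lambda$, use Lemma 3.8 and let $u'\downarrow u$ and $\mu\downarrow\lambda$. In both cases $\Pi_n(x)\ge N^{-J_\lambda(u)+o(1)}$.

If $r<\infty$, also consider independent symmetric innovations with $|e_j|=y$ with probability $y^{-r}$, and $|e_j|=1$ otherwise. Take $y=Cx\sqrt N$ with $C$ so large that $c_0y>xv_n$. This law belongs to $\mathcal P_n$. With probability at least $cNy^{-r}$, exactly one $j\in I_*$ has $|e_j|=y$. Given this, symmetry shows that $S_n>x$ with probability at least $1/4$. Hence $\Pi_n(x)\ge N^{1-r/2+o(1)}$. □

*Proof of Theorem 2.3* *Upper bound.* Fix a small $\varepsilon>0$. We show that, for large $n$ and $z_0(\varepsilon)\le z\le N$,
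$$-\log\Pi_n(x)\ge(1-C\varepsilon)c_\lambda\min\{\log z\cdot\log(N^2/z),\ \log^2(x\sqrt N)\}.\tag{4.4}$$

The admissible summands are now bounded by $D$. Let $\ell_0\in[N^\varepsilon,2N^\varepsilon)$ be a power of two. By Lemma 3.4, we can take $\tau=B\sqrt{\log N}$ so that each interval of length at least $\ell_0$ is bad with probability at most $N^{-\lambda-1}$. Then $P(\nu_\ell\ge1)\le N^{-\lambda}$, and Lemma 3.3 gives
$$P(\nu_\ell\ge2k+h)\le C(h\ell)^{-\lambda}P(\nu_\ell\ge k).$$
When $h\ell>N$, the left side is zero.

Iterate this inequality along $k_0=1$, $k_{d+1}=2k_d+\lceil\varepsilon k_d\rceil$. We have $2^d\le k_d\le2(2+\varepsilon)^d$. For large $k$, at least $(1-\varepsilon)\log_2k$ steps are completed before $k$ is exceeded. Step $d$ contributes a factor $C_\varepsilon(2^d\ell)^{-\lambda}$. Therefore
$$-\log P(\nu_\ell\ge k)\ge(1-3\varepsilon)c_\lambda\log k\cdot\log(\ell^2k)\qquad(\ell\ge\ell_0,\ k\ge k(\varepsilon)).\tag{4.5}$$

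Put $y=xv_n\asymp x\sqrt N$. Let $\ell_1$ be the least power of two that is at least $\max\{\ell_0,4N^2\tau^2/y^2\}$. If $\ell_1>\ell_0$, then $\ell_1\asymp N/z$. By (3.2), the event $T_n>y$ forces one of two alternatives:

- **(a)** $\nu_{\ell_0}\ge y/(4D\ell_0)$;
- **(b)** $\nu_\ell\ge cz2^{j/2}/(j+1)^2$ for some $j\ge0$ with $\ell=2^{-j}\ell_1>\ell_0$.

In case (a), the exponent in (4.5) is at least $(1-C\varepsilon)c_\lambda\log^2y$. In case (b), put $\sigma=j\log2\in[0,\log(N/z)]$. If $z_0$ is large, the exponent is at least
$$(1-C\varepsilon)c_\lambda\Big(\log z+\frac\sigma2\Big)\Big(2\log N-\log z-\frac{3\sigma}2\Big).$$
The product of the last two factors is concave in $\sigma$. Its endpoint values are $\log z\cdot\log(N^2/z)$ and $\frac14\log^2(Nz)\sim\log^2(x\sqrt N)$. A union bound over the $O(\log N)$ scales proves (4.4).

*Lower bound.* Apply Lemma 3.9 in two ways. First keep $\ell$ fixed and take $k=\lceil C_2x\sqrt N/\theta\rceil=o(N)$. This gives
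$$-\log\Pi_n(x)\le(c+o(1))\log^2(x\sqrt N).$$
When $z\le\sqrt N$, we can also take $k=\lfloor c_0N\rfloor$ and $\ell=\lfloor c_1N/z\rfloor$. Then $\theta^2\ge x^2/(3c_1N)$, so the lemma applies if $c_1$ is small. It gives
$$-\log\Pi_n(x)\le c\log z\cdot\log(N^2/z)+O(\log N).$$
When $\sqrt N<z\le N$, the first choice already gives the minimum asymptotically. Indeed, $(1+\gamma)^2/4\le\gamma(2-\gamma)$ for $\gamma=\log z/\log N\in[1/5,1]$. Let $c\downarrow c_\lambda$. □

*Proof of Corollary 2.1* If $u>u_*$, then $\min\{J_\lambda(u),r/2-1\}<u$, whereas $\bar\Phi(x)=N^{-u+o(1)}$. The second statement follows from Theorem 2.2 and monotonicity, since $J_\lambda(u)\ge\alpha$ exactly when $u\ge2^d(\alpha-d\lambda)$ for all $d$. □

*Proof of Corollary 2.2* Put $z=x^2/\log N$ and fix a small $\varepsilon$ in (4.4). For $z\le z_0$, Lemma 3.2 gives
$$\Pi_n(x)\le\bar\Phi(x-1)+N^{-\beta}\le Ce^{-cx^2},$$
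which suffices because $\log(1+z)\le z$. For $z_0\le z\le N$, the minimum in (4.4) is at least $\log z\cdot\log N$. For $z>N$, we have $\Pi_n(x)=0$, because $|S_n|\le C\sqrt N$. □

## Appendix

**Lemma A.1** (Shao [7], Theorem 1.1, for polynomial rates) *Let $X_i$ be centered, with $\rho(k)\le Dk^{-\lambda}$, and let $q\ge2$. For every interval $I$,*
$$E\Big|\sum_{i\in I}X_i\Big|^q\le C\Big\{|I|^{q/2}\max_{i\in I}\|X_i\|_2^q+|I|\max_{i\in I}\|X_i\|_q^q\Big\}.$$

The constant can be chosen to depend only on $q$, $D$ and $\lambda$. Otherwise, concatenating independent finite sequences with unbounded constants would contradict the theorem. The lemma also applies to subsequences, whose mixing coefficients are no larger.

**Lemma A.2** (Hoeffding's and Kolmogorov's exponential bounds; see [16]) *Let $\xi_i$ be independent fair signs and $\sum y_i^2=1$. Then $P(\sum y_i\xi_i\ge x)\le e^{-x^2/2}$ for $x\ge0$. If $x\to\infty$ and $x\max_i|y_i|\to0$, then $\log P(\sum y_i\xi_i>x)\sim-x^2/2$.*
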